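# Dynamic Timing Analysis of a Single Digitized Hybrid Gate Can Be PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A digitized hybrid gate consists of pure input delays, a mode-switched ODE, and a threshold comparator. Ferdowsi, Függer, Nowak, Schmid, and Drmota proved that circuits of such gates with positive pure delays have unique executions, with finitely many transitions in every bounded time interval. These circuits can therefore be simulated event by event. In the classical pure and inertial delay models, the number of events in a fixed circuit is moreover polynomial in the simulated time $T$ and the number of input transitions.

In this paper, we show that no such bound holds for digitized hybrid gates, even for *first-order* gates with one state variable and two monotone modes. For circuits of these gates, we determine the exact exponential growth rate of the worst-case number of transitions. If the inputs may be timed precisely, exponential growth occurs already in one multiplexer fed back to itself, for every first-order dynamics and almost every choice of delays. For such a multiplexer with sufficiently large constant fan-in, rational nonresonant parameters, and efficiently solvable ODEs, approximate simulation up to a horizon $T$ given in unary is PSPACE-complete. It is possible in time $2^{O(T)}$, up to polynomial factors, but not in time $2^{o(T)}$ unless the exponential time hypothesis fails.

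## 1. Introduction

A *digitized hybrid gate* [1] has a digital interface and an analog interior. Its binary inputs pass through pure delays and select an ordinary differential equation (ODE). Its binary output reports whether the solution lies above a threshold. The simplest instance is a Boolean function followed by an RC low-pass filter, the *exp-channel* of the involution delay model (IDM) [2].

Consider two three-input XOR gates of this kind, for example, with time constant $1$ and threshold $1/2$. Each reads both gate outputs with pure delay $\ln 2$. They also read a common input, with pure delays $\ln(3/2)$ and $\ln(5/2)$, respectively. The circuit is at rest until the input rises at time $0$. One might expect the filters to limit how fast it can switch. In fact, it switches exactly at the times
$$\ln 3,\ \ln 5,\ \ln 7,\ \ln 9,\ \dots,$$
and hence about $e^T/2$ times up to time $T$.

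In this paper, we will study how much work the simulation of such circuits requires. Ferdowsi et al. [1, Theorem 4.1] proved that every finite circuit with positive pure delays has a unique execution, in which transitions do not accumulate in finite time. Their proof is an event-driven simulation algorithm, but gives no bound on its running time. We show that "finitely many transitions" cannot be strengthened to any subexponential bound. Under a standard complexity assumption, no other algorithm avoids the exponential cost either, even if it only has to approximate the output.

**Transition counts in delay models.** Circuits with pure delays alone are systems of Boolean delay equations. Their switching frequency can grow without bound, but only polynomially, because every transition time is an initial one plus a sum of delays [3, 4]. Rejecting short pulses, as inertial delays do, bounds the frequency and removes this "ultraviolet catastrophe" [5]. For first-order relay equations with a single negative feedback delay, the oscillation frequency does not increase [6]. For the IDM, Maier [7] measured the simulation overhead over inertial delays at equal transition counts, and noted that short internal pulses may add to the workload. We are not aware of a published worst-case analysis for the IDM or for digitized hybrid gates.

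Solving Lipschitz ODEs is possible in polynomial space [8] and can be PSPACE-hard [9]. There, the hardness resides in a specially constructed right-hand side. Our lower bound holds even if the only ODEs are $x'=-x$ and $x'=1-x$.

**Detailed contributions.** All results concern first-order gates (Definition 1), which include Boolean gates followed by exp-channels.

1. We show that a gate makes $O(c^{T/\delta})$ transitions per input transition, if every gate reads at most $c\ge2$ gate outputs with pure delays at least $\delta$. For every $c$, an explicit circuit of $c$ parity gates attains this order (Theorems 1 and 2).
2. We show that exponential growth needs no tuning of the circuit. A single multiplexer with four feedback inputs exhibits it under suitable inputs, for every first-order dynamics, every threshold, and an open set of delays of full measure (Theorem 6).
3. We prove that approximate simulation of any fixed circuit with rational parameters and efficiently solvable ODEs is possible in polynomial space. It is also possible in time $2^{O(T)}$, up to polynomial factors (Theorem 8).
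4. We prove matching lower bounds for every such multiplexer with a sufficiently large constant number of nonresonant feedback delays. Its simulation is PSPACE-hard, and the exponential time hypothesis (ETH) rules out time $2^{o(T)}$ (Theorem 10).

These are worst-case statements about the model. In (2) and (4), the multiplexer is modeled as one gate, and its input transitions are timed to $O(T^2)$ bits. For exp-channels, the inputs need not contain short pulses.

Our constructions draw on several known ideas. The lattice of delay sums is taken from Ghil and Mullhaupt [4], and the straightening of RC trajectories is familiar from Glass networks [10]. Passing data through a filter on a fast carrier is a form of dither [11]. That operations on exponentially long bit vectors capture PSPACE goes back to Pratt and Stockmeyer [12], and a geometric version is known for signal machines [13]. Our vector programs use prefix sums [14], which are undone in the manner of Bennett [15].

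**Paper organization.** Section 2 defines the model and determines the growth rate of the transition count. Section 3 shows how a single gate can double frequencies and operate on bit vectors. Section 4 contains the complexity results, and Section 5 concludes.

## 2. Transition Counts of First-Order Circuits

In this section, we introduce the gates under consideration and give matching bounds on the number of their transitions.

### 2.1. First-order gates

A *signal* is a right-continuous function $\mathbb R\to\{0,1\}$ that is $0$ before time $0$ and has finitely many transitions in every bounded interval. We write $[E]\in\{0,1\}$ for the truth value of $E$.

**Definition 1 (First-order gate).** A first-order gate with inputs $s_1,s_2,\dots$ consists of a Boolean function $b$, a pure delay $\delta_j>0$ for each input, a threshold $\xi\in(0,1)$, and Lipschitz functions $F_0,F_1:[0,1]\to\mathbb R$ with
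$$F_0(0)=F_1(1)=0,\qquad F_0<0\text{ on }(0,1],\qquad F_1>0\text{ on }[0,1).$$
Its *drive* $d$, continuous *state* $x$, and *output* $s$ are given by
$$d(t)=b\bigl(s_1(t-\delta_1),s_2(t-\delta_2),\dots\bigr),\qquad x'=F_{d(t)}(x),\quad x(0)=0,\qquad s(t)=[x(t)>\xi].$$

The gate is an *exp-gate* if $F_d(x)=(d-x)/\tau$ for some $\tau>0$. It is *effective* if its delays, $\xi$, $F_0(\xi)$, and $F_1(\xi)$ are rational, and the solutions of both ODEs can be evaluated to $n$ bits in time polynomial in $n$, uniformly for initial values and times in $[0,1]$.

Exp-gates with rational parameters are effective. We always take the right-continuous version of an output, so pulses of length zero cancel, as in the IDM. This has no effect on any ODE.

As in [1], a *circuit* consists of finitely many gates and ports, and every gate input is connected to an input port or a gate output. First-order gates are strictly causal digitized hybrid gates, so the port signals determine a unique execution [1, Theorem 4.1].

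### 2.2. The exact growth rate

We start with the upper bound, which is elementary.

**Theorem 1 (Upper bound).** *Consider a circuit of first-order gates in which every gate has at most $c\ge2$ inputs fed by gates, all with pure delay at least $\delta$. Suppose that the port-fed inputs of each gate receive at most $J$ transitions in total during $[0,T]$. Then every gate makes at most $2(J+1)c^{T/\delta}$ transitions in $[0,T]$.*

*Proof.* Let $N(t)$ be the largest number of transitions of a gate in $[0,t]$, with $N(t)=0$ for $t<0$. For $t\le T$, a drive has at most $J+cN(t-\delta)$ transitions in $[0,t]$. On each interval of constant drive, the state is monotone and the output has at most one transition. Hence $N(t)\le 1+J+cN(t-\delta)$, and
$$N(T)\le (J+1)\sum_{i=0}^{\lfloor T/\delta\rfloor}c^i\le 2(J+1)c^{T/\delta}.\qquad\square$$

The following theorem shows that this is tight up to a factor depending only on $c$. The example in Section 1 is the case $c=2$.

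**Theorem 2 (Tightness).** *Let $c\ge2$, $\delta=\ln c$, and $u_0=(2c-1)/(c-1)$. Let $G_0,\dots,G_{c-1}$ be exp-gates with $\tau=1$ and $\xi=1/2$. Gate $G_i$ computes the parity of all $c$ gate outputs, each delayed by $\delta$, and of a common port, delayed by $\ln(u_0/2+i)$.*

*If the port rises at time $0$ and stays high, the gate transitions occur exactly at the times $\ln(u_0+2j)$, $j=0,1,2,\dots$, one at each time. Their number in $[0,T]$ is thus $c^{T/\delta}/2+O(1)$.*

*Proof.* Put $u=e^t$ and $Y_i=u(2x_i-1)$, where $x_i$ is the state of $G_i$. Then
$$\frac{dY_i}{du}=2d_i-1,\qquad Y_i(1)=-1,$$
and $G_i$ outputs $[Y_i>0]$. A delay by $\ln\lambda$ moves a transition from $u$ to $\lambda u$.

Let $Z(u)=u-u_0$ for $u\le cu_0$, so that $Z(cu_0)=2c-1$. From there on, let $Z$ alternately fall and rise with slope $\mp1$, turning at the points $cu_0+2cj$, $j\ge0$. It then oscillates between $2c-1$ and $-1$. We claim that
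$$Y_i(u)=\begin{cases}-u&\text{for }1\le u\le u_0/2+i,\\ Z(u)-2i&\text{for }u\ge u_0/2+i.\end{cases}$$
These functions are continuous, since $1<u_0/2+i<cu_0$.

None of them vanishes before $u_0$. For $u\ge u_0$, the value $Z(u)$ is an even integer precisely at the points $u_0+2j$, and it then lies in $\{0,2,\dots,2c-2\}$. These points are not turning points, so exactly one $Y_i$ changes sign at each of them.

The delayed parity of the outputs therefore flips at the points $c(u_0+2j)$, which are the turning points of $Z$. Hence the resulting drive of $G_i$ is $0$ until $u_0/2+i$, then becomes $1$, and then flips at every turning point. This matches the slopes of the claimed functions. They thus form an execution, and executions are unique. $\square$

## 3. Programming a Single Gate

The circuit in Theorem 2 relies on exact relations between its parameters. In this section, we will remove this dependence by sending all signals through the same gate at different times. Two paths that traverse the same feedback delays in different orders then have exactly the same length, whatever the delays are.

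**Definition 2 (Multiplexer loop).** A multiplexer loop is a circuit with one first-order gate, which also feeds the output port. The gate has $c$ *address inputs*, connected to its own output with pure delays $\boldsymbol\delta=(\delta_1,\dots,\delta_c)$, and $2^c$ *data inputs*, connected to separate ports. Its Boolean function returns the data input selected by the address.

The loop is *nonresonant* if $w\cdot\boldsymbol\delta\ne0$ for every nonzero $w\in\mathbb Z^c$ whose entries are all at least $-1$.

Only finitely many such $w$ satisfy $w\cdot\boldsymbol\delta\le1$, locally uniformly in $\boldsymbol\delta\in(0,\infty)^c$. The nonresonant delay vectors therefore form an open set of full measure, which in particular contains a dense set of rational vectors. For each nonresonant vector, the minimum $\gamma$ of $|w\cdot\boldsymbol\delta|$ over these $w$ is positive.

The ports hold a truth table. By switching them ahead of time by their pure delays, we can prescribe which Boolean function of $s(t-\delta_1),\dots,s(t-\delta_c)$ the drive equals. Each change of this function costs at most $2^c$ port transitions.

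The *duty cycle* of the gate is
$$\rho=\frac{-F_0(\xi)}{v}\in(0,1),\qquad\text{where }v=F_1(\xi)-F_0(\xi).$$
Thus $F_d(\xi)=v(d-\rho)$, so near its threshold the gate integrates $d-\rho$. From now on, constants in $O(\cdot)$ may depend on the circuit.

### 3.1. Window programs

We will use the gate during short time windows, indexed by lattice points, and set its state in the gaps between them. Let $e_1,\dots,e_c$ denote the unit vectors.

**Definition 3 (Window program).** A window program for duty cycle $\rho$ has a finite set $\mathcal W\subset\mathbb Z^c$ of *windows* such that:

- (W1) $\mathcal W$ is connected in the grid graph of $\mathbb Z^c$.
- (W2) For all $p,q\in\mathcal W$, one of $p-q$ and $q-p$ has all entries at least $-1$.

The *predecessors* of $p$ are the windows of the form $p-e_j$. Every window $p$ has an *offset* $y_p\in[-1,1]$ and a Boolean function $b_p$. Its drive $d_p:[0,1)\to\{0,1\}$ is obtained by applying $b_p$ pointwise to the outputs of its predecessors. Its output $s_p$ and *final value* $z_p$ are given by
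$$Y_p(r)=y_p+\int_0^r(d_p-\rho),\qquad s_p(r)=[Y_p(r)>0],\qquad z_p=Y_p(1).$$

**Lemma 3 (Realization).** *Consider a nonresonant multiplexer loop with output $s$, a window program for its duty cycle with $K$ windows, and $\varepsilon\in(0,1)$. There are port signals with $O(K)$ transitions, disjoint intervals $[t_p,t_p+\omega)\subset[0,O(K)]$, and increasing bijections $\psi_p:[0,1)\to[t_p,t_p+\omega)$ such that*
$$\|s\circ\psi_p-s_p\|_1\le\varepsilon\qquad\text{for every window }p.$$
*The slope of $\psi_p$ varies by a factor of at most $4/3$. Moreover:*

*(a) If the gate is effective and $\varepsilon$ and all $y_p,z_p$ are given as rationals, then suitable rational port transition times can be computed in polynomial time.*

*(b) For an exp-gate, $\omega$ can be taken constant, with the transitions of each port at least a positive constant apart. This is compatible with (a). With real transition times, one can achieve $\varepsilon=0$, even for an infinite program contained in a translate of $\mathbb N^c$.*

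*Proof.* Put $t_p=t_*+p\cdot\boldsymbol\delta$, with $t_*$ chosen so that the earliest window starts at a fixed, sufficiently large integer time. By (W2), distinct start times differ by at least $\gamma$. By (W1), consecutive start times differ by at most $\max_j\delta_j$. For $\omega\le\gamma/2$, the gaps between windows thus have lengths between two positive constants.

Let $\eta>0$ be a small number, to be fixed below. Put $\omega=\eta$ and
$$\psi_p(r)=t_p+\omega r,\qquad \widetilde Y_p(r)=\frac{x(\psi_p(r))-\xi}{v\omega}.$$
During window $p$, the ports select $b_p$. Since $\psi_p(r)-\delta_j=\psi_{p-e_j}(r)$, the address inputs show the actual outputs of the predecessors, exactly aligned.

In each gap, we set the drive to $1$ up to a switching time and to $0$ afterwards. The state at the end of the gap is a Lipschitz function of the switching time and of the state at its start, with a uniform constant. If the gap starts sufficiently close to $\xi$, the two extreme switching times lead below and above $\xi$ by a fixed margin.

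For small $\omega$ and consecutive windows $p,q$, some switching time therefore takes $\xi+v\omega z_p$ to $\xi+v\omega y_q$. We use any switching time that does so up to an error of $\omega\eta$. The first window is prepared in the same way from $x=0$, using a sufficiently long initial gap.

Let $E_k$ be the maximum of $\eta$ and of the errors $\|\widetilde Y_p-Y_p\|_\infty$ and $\|s\circ\psi_p-s_p\|_1$ over the $k$ earliest windows. Suppose that $E_k\le1$, and let $q$ be the next window. By the choice of the switching time,
$$|\widetilde Y_q(0)-y_q|=O(E_k).$$
Consequently $x=\xi+O(\omega)$ throughout this window. Writing $\widetilde d_q=d\circ\psi_q$ for the actual drive, we get
$$\widetilde Y_q'=F_{\widetilde d_q}(x)/v=\widetilde d_q-\rho+O(\omega).\tag{1}$$
All predecessors of $q$ are earlier windows, so $\|\widetilde d_q-d_q\|_1\le cE_k$. Integrating (1) gives $\|\widetilde Y_q-Y_q\|_\infty=O(E_k)$.

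The outputs can differ only where $|Y_q|\le\|\widetilde Y_q-Y_q\|_\infty$. By the counting argument of Theorem 1, $Y_q$ has at most $(c+1)^K$ linear pieces. Each has slope $1-\rho$ or $-\rho$. Hence, for a constant $C\ge1$,
$$E_{k+1}\le C(c+1)^K E_k.$$
Since $E_0=\eta$, it suffices to take a sufficiently small power of two $\eta\le\varepsilon\bigl(C(c+1)^K\bigr)^{-K}$.

For (a), note that we can take $\log(1/\eta)=O(K^2+\log(1/\varepsilon))$. Each switching time can be found by bisection with polynomial precision.

For (b), we have $\rho=\xi$. Fix a small rational $\omega$ with $\kappa=e^{\omega/\tau}-1\le1/3$, and use instead
$$\psi_p(r)=t_p+\tau\ln(1+\kappa r),\qquad \widetilde Y_p(r)=\frac{(1+\kappa r)\bigl(x(\psi_p(r))-\xi\bigr)}{\kappa}.$$
Differentiation shows that (1) now holds without an error term. The gaps must take $\xi+\kappa z_p/(1+\kappa)$ to $\xi+\kappa y_q$, and doing so up to an error of $\eta$ yields the same recursion for $E_k$.

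The fixed margin and the Lipschitz bound keep every switching time a constant away from both ends of its gap. With exact switching times, no error arises at all. This also applies to an infinite program in a translate of $\mathbb N^c$, whose start times form an increasing sequence. $\square$

Negating all offsets and complementing the arguments and values of all $b_p$ turns a program for $\rho$ into a program for $1-\rho$ with complemented outputs. We may therefore assume $\rho\le1/2$ in our constructions.

### 3.2. Frequency doubling

Let $1/h$ be a positive integer. We describe an $h$-periodic binary function of $r$ by the set of values $r/h \bmod 1$ where it equals $1$, ignoring endpoints. The *wave* $(h,a)$ is the arc $[a,a+\rho)$, and $a$ is its *phase*.

A window *carries* a wave if this wave is its drive. It *offers* a wave if its output is this wave or its complement. In that case, each of its successors can carry the wave. Put $\sigma=\rho(1-\rho)$.

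**Lemma 4.** *A window carrying $(h,a)$ has $z_p=y_p$. For every $\theta\in(0,1)$, some offset makes its output equal to*
$$U(a,\theta)=[\,a+\theta\rho,\ a+1-\theta(1-\rho)\,).$$
*In particular, it can be made to offer either $(h,a+\sigma)$ or $(h,a-\sigma)$.*

*Proof.* The function $Y_p$ is an $h$-periodic triangle wave of height $h\sigma$. It rises on $[a,a+\rho)$ and falls on the rest of the period. Choose the offset so that its minimum is $-\theta h\sigma$. Finally, $U(a,1-\rho)=[a+\sigma,a+\sigma+\rho)$, and the complement of $U(a,\rho)$ is $[a-\sigma,a-\sigma+\rho)$. $\square$

We write $\mathbf 1=e_1+e_2+e_3+e_4$.

**Lemma 5 (Doubling chain).** *Let $\rho\le1/2$. For every $k\ge0$ and every phase, there is a window program in $\mathbb Z^4$ with $9k+3$ windows in which $k\mathbf 1$ carries the wave of period $2^{-k}$ with that phase. Every window has coordinate sum at most $4k$, and is the sum of a $0/1$-vector and some $j\mathbf 1$ with $-1\le j\le k$.*

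*Proof.* A window with constant drive $1$ and offset $-r_0(1-\rho)$ outputs $[r\ge r_0]$. Every wave of period $1$ is the XOR of two such steps, or its complement. Using the windows $-e_1$ and $-e_2$, we can thus make window $0$ carry any wave of period $1$.

We show that, if $p$ carries $(h,a)$, nine more windows make $p+\mathbf 1$ carry $(h/2,\,2a+\rho/2)$. Iterating this step proves the lemma, since any final phase arises from a suitable initial one. Conditions (W1) and (W2) will be clear from the form of the windows. By translating all arcs, we may assume $a=0$.

Using Lemma 4, we arrange that:

- $p+e_1$ and $p+e_3$ carry $(h,\sigma)$, offered by $p$.
- $p+e_1+e_2$ and $p+e_3+e_4$ carry $(h,0)$, offered by the previous two windows.
- $p+\mathbf 1-e_3$ and $p+\mathbf 1-e_4$ carry $(h,\sigma)$, offered by $p+e_1+e_2$.
- $p+\mathbf 1-e_1$ and $p+\mathbf 1-e_2$ carry $(h,-\sigma)$, offered by $p+e_3+e_4$.

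The last four windows are the predecessors of $p+\mathbf 1$. We give them the outputs $U(\sigma,\theta_i)$ and $U(-\sigma,1-\theta_i)$ for $i=1,2$, where
$$\theta_1=\rho-\frac{\rho}{4(1-\rho)},\qquad \theta_2=\rho+\frac{2-3\rho}{4(1-\rho)}.$$
Since $\rho\le1/2$, we have $\rho/2\le\theta_1<\rho<\theta_2<1$.

Let $J^*$ denote the image of an arc $J$ under the reflection $r\mapsto\rho-r \pmod 1$. By the formula for $U$, the complement of $U(-\sigma,1-\theta)$ is $U(\sigma,\theta)^*$. Let $J_1$ be the complement of $U(\sigma,\theta_1)$, and let $J_2=U(\sigma,\theta_2)$. We can then give $p+\mathbf 1$ the drive
$$(J_1\cap J_1^*)\cup(J_2\cap J_2^*).$$

We have $J_1=[\rho/4,r_1)$ with $r_1=\sigma+\theta_1\rho$, and
$$3\rho/4\le\rho-\rho^2/2\le r_1<\rho.$$
Thus $J_1$ lies in $(0,\rho)$, which the reflection preserves, and $J_1\cap J_1^*=[\rho/4,3\rho/4)$.

Similarly, $J_2=[r_2,\tfrac12+3\rho/4)$, where
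$$\rho<r_2=\rho+\frac{\rho}{1-\rho}\cdot\frac{2-3\rho}{4}\le\frac12+\frac\rho4.$$
Thus $J_2$ lies in $(\rho,1)$, which the reflection also preserves, and $J_2\cap J_2^*=[\tfrac12+\rho/4,\tfrac12+3\rho/4)$.

The drive consists of two arcs of length $\rho/2$, half a period apart. This is the wave $(h/2,\rho/2)$. $\square$

If $\rho$ and the final phase are rational, all offsets and final values in this construction are rationals that can be computed in polynomial time. Combining Lemmas 3 and 5, we obtain:

**Theorem 6 (Exponential growth for generic parameters).** *Consider any nonresonant multiplexer loop with four address inputs. For every $k\ge1$, there are port signals with $O(k)$ transitions that cause at least $2^k$ output transitions within time $O(k)$.*

*If the gate is an exp-gate, there is a single choice of port signals, each with transitions at least a positive constant apart, that causes $2^{\Omega(T)}$ output transitions in $[0,T]$ for all large $T$.*

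*Proof.* Use Lemma 5, and give the last window an output of the form $U(a,1/2)$. This output alternates on at least $2^{k+1}-1$ consecutive intervals of length $2^{-k-1}$. Apply Lemma 3 with $\varepsilon=2^{-k-2}$. The actual output has the intended value somewhere in each of these intervals, so it makes at least $2^{k+1}-2\ge2^k$ transitions.

For an exp-gate, continue the chain forever and apply Lemma 3(b). Window $k\mathbf 1$ ends at time $O(k)$, and its output is nonconstant and $2^{-k}$-periodic. $\square$

### 3.3. Vector operations

Many transitions slow down an event-driven simulator, but a better algorithm might skip over them. To exclude this, we will make them carry data.

For bit vectors $P,Q$ indexed by $0\le u<2^\ell$ and an integer $y$ with $|y|\le2^\ell$, define
$$S_u=y+\sum_{u'<u}\bigl(P[u']-Q[u']\bigr),\qquad \operatorname{scan}_y(P,Q)[u]=[S_u+S_{u+1}>0].$$
We call $S_{2^\ell}$ the *total* of the scan.

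A *vector program* acts on registers $R_1,\dots,R_g$ of $2^\ell$ bits each, initially zero. It is a sequence of instructions of the forms
$$R_i\leftarrow f(R_i,R_j)\qquad\text{and}\qquad R_i\leftarrow\operatorname{scan}_y(R_i,R_j),$$
where $f$ is any Boolean function, applied bitwise. We call $j$ the *source* of the instruction.

Put $h=2^{-\ell}$. We identify a vector with the function on $[0,1)$ whose value on the *cell* $[uh,(u+1)h)$ is its $u$-th entry.

**Lemma 7 (Vector simulation).** *Let $\rho\le1/2$ and $g\ge4$ be fixed. For every vector program with $M$ instructions, there is a window program in $\mathbb Z^{g+4}$ with $O(M+\ell)$ windows in which the final content of each register is the output of a designated window. If $\rho$ is rational, this program and its final values can be computed in time polynomial in $M+\ell$ from the vector program and the totals of its scans.*

*Proof.* Let $p_0=\ell\mathbf 1$ and $p_k=p_{k-1}+e_{j_k}$, where $j_k$ is the source of instruction $k$. For $0\le k\le M$, define the layer
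$$\Lambda_k=\{p_k+e_i:1\le i\le g\}.$$
Window $p_k+e_i$ will output the content of $R_i$ after $k$ instructions. For $k\ge1$, its predecessors include
$$p_k+e_i-e_{j_k}=p_{k-1}+e_i\qquad\text{and}\qquad p_k+e_i-e_i=p_{k-1}+e_{j_k}.$$
It can therefore read the previous contents of both $R_i$ and $R_{j_k}$.

We next supply all these windows with the two carriers $A=(h,0)$ and $B=(h,1-\rho)$. Put
$$(a_1,a_2,a_3,a_4)=(0,\ -\sigma,\ 1-\rho,\ 1-\rho-\sigma).$$
For each $\nu=1,\dots,4$, add a doubling chain, translated by $-e_{g+\nu}$, whose last window $p_0-e_{g+\nu}$ offers $(h,a_\nu)$. Also add the translated layers $\Lambda_k-e_{g+\nu}$.

All windows in such a layer have the predecessor $p_k-e_{g+\nu}$. This is the end of the chain if $k=0$, and belongs to the previous translated layer otherwise. By Lemma 4, we can let the even layers carry phase $a_\nu$ and offer $a_\nu+\sigma$, and let the odd layers carry $a_\nu+\sigma$ and offer $a_\nu$.

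Every $q\in\Lambda_k$ has the four predecessors $q-e_{g+\nu}$. For odd $k$, those with $\nu=1,3$ offer $A$ and $B$. For even $k$, those with $\nu=2,4$ do.

The carrier $A$ is high on the first $\rho$-fraction of every cell, and $B$ on the last. Within a cell, the following drives move $Y_q$ linearly through the listed values, measured from its value at the left end in units of $\rho h$:

| Drive | Successive values |
|---|---|
| $A$ | $0,\ 1-\rho,\ 0$ |
| $B$ | $0,\ -(1-\rho),\ 0$ |
| $A\vee B$ | $0,\ 1-\rho,\ \rho,\ 1$ |
| $0$ | $0,\ -1$ |

For a bitwise operation, take offset $0$. Use drive $A$ on cells where the result is $1$, and $B$ elsewhere. Then $Y_q$ vanishes at all cell boundaries and has the required sign inside each cell. The same rule initializes the registers and copies those that an instruction leaves unchanged.

For $\operatorname{scan}_y(P,Q)$, take offset $y\rho h$. Use drive $A\vee B$, $B$, or $0$ on cell $u$, according to whether $P[u]-Q[u]$ is $1$, $0$, or $-1$. In units of $\rho h$, the value of $Y_q$ at the left end of cell $u$ is then $S_u$. If $S_{u+1}\ne S_u$, it stays strictly between these consecutive integers inside the cell. Otherwise it stays strictly between $S_u-1$ and $S_u$. In both cases the output is $[S_u+S_{u+1}>0]$. The final value is $\rho h$ times the total.

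It remains to check Definition 3. The four translated parts and the register part differ in their last four coordinates. Within a part, the layers and the chain have different coordinate sums. Hence no window is used twice, and (W1) holds by construction.

In its first $g$ coordinates, every window is a $0/1$-vector plus one of the points $-\mathbf 1,0,\mathbf 1,\dots,\ell\mathbf 1,p_1,\dots,p_M$. This sequence is coordinatewise nondecreasing. The last four coordinates of every window lie in $\{-1,0\}$. This gives (W2). $\square$

## 4. Complexity of Dynamic Timing Analysis

In this section, we will classify the following coarse simulation task for a fixed circuit $\mathcal C$ with one output port.

**Definition 4 (Simulation problem).** An instance $I$ of $\mathrm{Sim}(\mathcal C)$ consists of the port signals, given as lists of rational transition times, an integer horizon $T\ge1$ in unary, and a *query interval* in $[0,T]$ with rational endpoints and positive length. The output signal is promised to be $1$ on at least $2/3$ or on at most $1/3$ of this interval. The task is to decide which.

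Any simulator that approximates the output to a requested accuracy in the $1$-norm, the metric used in [1], solves this problem.

### 4.1. Upper bounds

**Theorem 8 (Simulation algorithms).** *For every circuit $\mathcal C$ of effective first-order gates, $\mathrm{Sim}(\mathcal C)$ can be solved in polynomial space. It can also be solved in time $2^{O(T)}|I|^{O(1)}$.*

*Proof.* Let $\delta$ be the smallest pure delay. Consider signals $\tilde s_G$ for the gates, and let $\tilde x_G$ be the exact state of $G$ under the drive computed from these signals and the given port signals. Call the signals an *$\varepsilon$-execution* if $\tilde s_G(t)=[\tilde x_G(t)>\xi_G]$ whenever $|\tilde x_G(t)-\xi_G|>\varepsilon$.

Let $E(t)$ be the largest $1$-distance on $[0,t]$ between such a signal and the true output $s_G$. The corresponding drives differ on a subset of $[0,t]$ of measure $O(E(t-\delta))$. By Grönwall's inequality, the states differ by at most $2^{O(T)}E(t-\delta)$. The outputs can thus differ only where the true state is within
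$$\eta=\varepsilon+2^{O(T)}E(t-\delta)$$
of the threshold.

By Theorem 1, the true drive has $2^{O(T)}|I|$ intervals of constancy. On each of them, the state is monotone and its speed near the threshold is bounded below. If $\eta$ is below a suitable constant, each interval therefore contributes $O(\eta)$ to $E(t)$. Otherwise, $E(t)\le T=O(T\eta)$. In both cases,
$$E(t)\le 2^{O(T)}|I|\bigl(\varepsilon+E(t-\delta)\bigr).$$
Hence $E(T)\le\bigl(2^{O(T)}|I|\bigr)^{O(T)}\varepsilon$. Some $\varepsilon$ with polynomially many bits makes this less than a sixth of the length of the query interval, so any $\varepsilon$-execution determines the answer.

Choose a time grid that contains all delays, port transition times, and query endpoints, and is so fine that no state changes by more than $\varepsilon/2$ per step. Grid indices have polynomially many bits.

For the space bound, define $\tilde s_G$ on each grid step by thresholding an $\varepsilon/2$-approximation of $\tilde x_G$ at its left end. Compute this approximation by following the ODEs step by step from time $0$. Polynomial precision suffices, since each of the exponentially many rounding errors grows by a factor of at most $2^{O(T)}$. Whenever a drive value is needed, recompute the required signal values recursively. Every recursive call goes back in time by at least $\delta$. The recursion thus has depth $O(T)$ and uses polynomial space per level.

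For the time bound, advance in rounds of length $\delta$ and store all transitions. The drives during a round are known from earlier rounds. On each interval of constant drive within a round, the state is monotone. Binary search on the grid, with accuracy $\varepsilon/2$, locates an approximate threshold crossing or shows that a constant output will do. This yields an $\varepsilon$-execution with at most two transitions per interval, counting its left end. The recurrence in Theorem 1, with this extra factor of two and the $O(T)$ round boundaries, bounds their number by $2^{O(T)}|I|$. $\square$

### 4.2. Lower bounds

We will reduce from quantified Boolean formulas
$$\Phi=\forall x_1\exists x_2\cdots\forall x_{n-1}\exists x_n\,\varphi,$$
where $n\ge2$ is even and $\varphi$ is in conjunctive normal form with $m$ literal occurrences. Deciding their truth is PSPACE-complete [16].

The reduction must know the state of the gate at the end of every window without evaluating $\Phi$. We therefore need scans whose totals do not depend on the data.

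**Lemma 9.** *There is a constant $g\ge4$ such that, given $\Phi$, one can compute in polynomial time a vector program with $g$ registers, $\ell=O(n)$, and $O(n+m)$ instructions, together with the totals of all its scans, whose result $X$ has the following property. If $\Phi$ is false, then $X=0$. If $\Phi$ is true, then $X=1$ on at least $15/16$ of $[1/4,1/2)$.*

*Proof.* Put $L=3n$, and let $\ell$ be minimal with $2^{\ell-L}\ge32L$. Let $\beta_j$ be the vector whose $u$-th entry is the $j$-th most significant of the $\ell$ bits of $u$. Each of the following steps keeps only a bounded number of vectors at a time.

*Generating the index bits.* We have $\beta_1=\operatorname{scan}_{-2^{\ell-1}}(1,0)$, with total $2^{\ell-1}$.

Let $H=2^{\ell-j}$ and $0\le i\le H$. In $\operatorname{scan}_{-i}(\neg\beta_j,\beta_j)$, the sum rises from $-i$ to $H-i$ and falls back in every period of $2H$ cells. The total is thus $-i$, and the result is $1$ except on the first $i$ and the last $i$ cells of each period. For $j<\ell$ and $i=H/2$, this result is $\beta_j\oplus\beta_{j+1}$. We can hence pass from $\beta_j$ to $\beta_{j+1}$ with $O(1)$ instructions.

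*Storing the index bits.* Compute and keep $\beta_{L+1}$. We call its periods *blocks*. The vectors $\beta_1,\dots,\beta_L$ are constant on each block. For $0\le j\le L$, put
$$W_j=\operatorname{scan}_{-j}(\neg\beta_{L+1},\beta_{L+1}).$$
For $j\ge1$, the vector $D_j=W_{j-1}\wedge\neg W_j$ marks the $j$-th cell from either end of every block. The *core* $W=W_L$ lies between all these cells and covers at least $15/16$ of every block.

In a second pass over $\beta_1,\dots,\beta_L$, compute
$$V=\bigvee_{j=1}^L(\beta_j\wedge D_j)$$
with $O(L)$ instructions. From now on, any $\beta_j$ with $j\le L$ can be recovered on the core with $O(1)$ instructions:
$$\beta_j\wedge W=W\wedge\operatorname{scan}_0\bigl(V\wedge D_j\wedge\neg\beta_{L+1},\ V\wedge D_j\wedge\beta_{L+1}\bigr).\tag{2}$$
Indeed, in a block with $\beta_j=1$, the sum rises to $1$ at the left marked cell and returns to $0$ at the right one. In all other blocks it stays at $0$. The total is $0$.

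*Evaluating the formula.* We represent $x_i$ by $\beta_{3i}$. Put $\varphi_n=\varphi$ and $\varphi_{i-1}=\neg\exists x_i\,\varphi_i$. Since $n$ is even, $\varphi_0$ is equivalent to $\Phi$. Define
$$Z_n=W,\qquad Z_{i-1}=W\wedge\neg\beta_{3i-2}\wedge\beta_{3i-1},\qquad X_i=Z_i\wedge\varphi_i(\beta_3,\beta_6,\dots,\beta_{3i}).$$
Each $Z_i$ is nonzero and depends only on index bits after position $3i$. Using (2) and proceeding clause by clause, we compute $X_n$ with $O(m)$ instructions.

*Eliminating a quantifier.* To obtain $X_{i-1}$ from $X_i$, consider a group of cells on which the first $3i-3$ index bits are fixed. These bits determine $x_1,\dots,x_{i-1}$. The next two bits divide the group into four quarters. The vector $X_i$ is the same on all four, and it contains a $1$ there exactly if $\exists x_i\,\varphi_i$ holds. Let
$$P=X_i\wedge\neg\beta_{3i-2}\wedge\neg\beta_{3i-1},\qquad Q=X_i\wedge\beta_{3i-2}\wedge\neg\beta_{3i-1}.$$
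In $\operatorname{scan}_0(P,Q)$, the first quarter adds its number of ones to the sum, and the third quarter subtracts the same number. The sum is thus $0$ at every group boundary, and the total is $0$. On the second quarter, the sum is constant, and it is positive exactly if $\exists x_i\,\varphi_i$ holds. Consequently,
$$X_{i-1}=Z_{i-1}\wedge\neg\operatorname{scan}_0(P,Q).$$
Since $X_i$ and $Z_{i-1}$ vanish outside the core, (2) supplies all index bits needed for this step. It hence takes $O(1)$ instructions.

The result is $X=X_0$. It is zero if $\Phi$ is false, and agrees with $W$ on $[1/4,1/2)$ otherwise. $\square$

We can now prove our main result. Recall that ETH implies that 3-SAT with $n$ variables and $m$ clauses cannot be solved in time $2^{o(n+m)}$ [17].

**Theorem 10 (Hardness for a single gate).** *There is an absolute constant $c_0$ such that the following holds for every effective nonresonant multiplexer loop $\mathcal C$ with $c_0$ address inputs:*

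1. *$\mathrm{Sim}(\mathcal C)$ is PSPACE-complete.*
2. *Unless ETH fails, $\mathrm{Sim}(\mathcal C)$ cannot be solved in time $2^{o(T)}|I|^{O(1)}$.*

*Both lower bounds hold for instances with $O(T)$ port transitions. For an exp-gate, they hold even if the transitions of each port are at least a positive constant apart and the query interval has length at least a positive constant.*

*Proof.* Membership in PSPACE is Theorem 8. For hardness, let $c_0=g+4$, with $g$ from Lemma 9. Given $\Phi$, Lemmas 9 and 7 yield a window program with $K=O(n+m)$ windows in which a designated window $p$ outputs $X$. If $\rho>1/2$, we negate $X$ at the end of the vector program and use the complementation described after Lemma 3.

Since the gate is effective, $\rho$ is rational. All offsets and final values can therefore be computed in polynomial time. Lemma 3(a) with $\varepsilon=1/64$ then produces, in polynomial time, port signals with $O(n+m)$ transitions and a horizon $T=\Theta(n+m)$.

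On $[1/4,1/2)$, the function $s\circ\psi_p$ differs from the truth value of $\Phi$ on a fraction of at most $1/16+4\varepsilon=1/8$. By the bound on the slope of $\psi_p$, the corresponding fraction of the time interval $\psi_p([1/4,1/2))$ is at most $1/6$.

As the query interval, take a rational subinterval of at least half that length, which is computable from the explicit formula for $\psi_p$. On at least $2/3$ of it, the output equals the truth value of $\Phi$. The promise thus holds, and the answer decides $\Phi$. This proves the first claim.

Inserting unused universal variables turns a 3-SAT instance into a formula $\Phi$ of linear size. As $T$ is linear in this size, an algorithm with running time $2^{o(T)}|I|^{O(1)}$ would contradict ETH. The statement on exp-gates follows from Lemma 3(b). $\square$

## 5. Conclusions

We determined how far the Zeno-freeness theorem of [1] can be made quantitative for first-order gates. The worst-case number of transitions has order $c^{T/\delta}$, and exponential growth occurs in a single gate with generic parameters under suitably timed inputs. These transitions can carry out a parallel computation. As a consequence, approximate simulation of one fixed gate can be PSPACE-complete, and under ETH, event-driven simulation is optimal in the worst case up to the constant in the exponent.

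The constructions exploit an ideal comparator, which turns arbitrarily small oscillations around its threshold into full digital pulses. They make no claim about physical circuits. Two questions remain open: whether the lower bounds hold for circuits built only from the two-input NOR models of [1], and whether exponential growth under a fixed input can survive all small perturbations of the circuit parameters.
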